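\documentclass{article}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumptions}{Assumption}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\FWER}{\mathrm{FWER}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Pr}{\mathrm{P}}

\title{Second-order accuracy of simultaneous tests for many functional means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many studies record a large number $K$ of curves on each of $n$ subjects. Decker, Kong and Volgushev (2025) test the $K$ means simultaneously by bootstrapping a maximum of $L^2$ statistics, and control the family-wise error rate up to a term that decays more slowly than $n^{-1/6}$. We prove that the error of the same test is at most a power of $\log(nK)$ divided by $n$, apart from an explicit rounding of the level due to the finite number of bootstrap draws. The bound is uniform in the level and needs only polylogarithmically many observation times. No Cram\'er condition, density or Stein kernel is required, so the data may be discrete. We assume a joint version of the original lower bound on eigenvalues, which permits singular cross-covariances. We show that the order $1/n$ is optimal, and that without the joint condition the error can be as large as $n^{-1/2}$. A slightly perturbed test attains the fast rate under arbitrary dependence.
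\end{abstract}

\section{Introduction}

Brain imaging, sensor networks and financial panels produce dozens or thousands of curves for each observational unit. A basic task is to find the components, or channels, whose mean curve differs between two conditions, while keeping the family-wise error rate (FWER) at a prescribed level. \citet{DKV} compute a squared $L^2$ statistic for each of $K$ channels and calibrate the maximum by a Gaussian multiplier bootstrap. In its best form, and up to logarithmic factors, their Theorem~1 bounds the error in the FWER by
\begin{equation}\label{eq:old}
n^{-\frac{\alpha-1/2}{6\alpha-1}}+T^{-q}+N^{-1/2}.
\end{equation}
Here $n$ is the sample size, $T$ the number of observation times and $N$ the number of bootstrap draws, while $\alpha$ and $q$ measure the regularity of the curves. The exponent of $1/n$ is always below $1/6$, and for Brownian curves it is $1/10$.

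First-order theory has advanced considerably since then. \citet{BD} treat functional time series, again with an exponent below $1/6$. For maxima of scalar sums, \citet{CCKK} and \citet{LM} obtain rates close to $n^{-1/2}$ with general covariance matrices. \citet{CK} study intersections of projected balls under a condition on the score of the data. Errors close to $n^{-1}$ have been obtained for maxima of scalar statistics under smoothness conditions on the law of the data. \citet{Koike} assumes Stein kernels and an invertible covariance matrix, and \citet{Das} assumes a Cram\'er condition and spectral bounds. For a \emph{single} quadratic form of large enough rank, it is classical that Gaussian approximation improves on $n^{-1/2}$ without any smoothness \citep{Esseen,Gotze}, and in fact attains $n^{-1}$ \citep{BG,GZ}.

The main contribution of this article is to establish that phenomenon for the maximum of many dependent quadratic forms with a bootstrap critical value. For the test of \citet{DKV} we replace \eqref{eq:old} by
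\[
\frac{\log^a(nK)}{n}+\frac1N ,
\]
provided that $T$ exceeds a power of $\log(nK)$. The term $1/N$ disappears for customary choices such as $N=999$ at level $5\%$. In place of a lower bound on the eigenvalues of each channel, we assume one for sparse linear combinations of the channels' quadratic forms. Some joint condition is unavoidable: we construct laws that satisfy all the original assumptions and have an error of order at least $n^{-1/2}$.

The proof rests on a joint anti-concentration inequality for many maxima of quadratic forms. It shows that only a few channels can be close to the critical value at once, however large $K$ is. This makes it possible to combine an expansion of growing order with a Fourier argument in one channel at a time.

Section~\ref{sec:method} explains the heuristics and recalls the test. Section~\ref{sec:theory} states the results, and the supplement contains all proofs. Since the test itself is unchanged, we refer to \citet{DKV} for its power, for simulations and for a data example.

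\section{Motivation and methodology}\label{sec:method}

\subsection{Motivation}

The acceptance region of a max-$L^2$ test is symmetric about the origin. The skewness term of a formal Edgeworth expansion therefore vanishes, which suggests an error of order $1/n$. Two effects can defeat this argument. First, sums of discrete observations have atoms. For a single scalar mean these have size $n^{-1/2}$, whereas the curved boundary of an $L^2$ ball spreads them out. Second, a maximum is not smooth where two channels tie. If ties occur on the scale $n^{-1/2}$ with non-vanishing probability, single observations can shift the level by $n^{-1/2}$. Our assumption (A5) below deals with both effects.

\subsection{The testing procedure}

We observe paired differences $Z_i^{k,\ell}=\mu^k(t_\ell)+\tilde f_i^k(t_\ell)$ for $i\le n$, $k\le K$ and $t_\ell=\ell/T$, $\ell\le T$. The $\tilde f_i$ are independent copies of a centered random element $\tilde f=(\tilde f^1,\dots,\tilde f^K)$ of $(C[0,1])^K$. The hypotheses are $H_0^k:\mu^k\equiv0$, and the global null is their intersection. For $e\sim N(0,I_n)$ independent of the data, let
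\[
T_n^k=\frac nT\sum_{\ell=1}^T(\bar Z^{k,\ell})^2,\qquad T_n=\max_kT_n^k,\qquad
T_n(e)=\max_k\frac1{nT}\sum_{\ell=1}^T\Big(\sum_{i=1}^ne_i(Z_i^{k,\ell}-\bar Z^{k,\ell})\Big)^2 .
\]
Let $\hat F$ be the empirical distribution function of $N$ conditionally independent draws of $T_n(e)$. The test of \citet{DKV} rejects $H_0^k$ when $1-\hat F(T_n^k)<\gamma$. We write $\FWER_\gamma$ for the probability that it rejects at least one true hypothesis, and put
\[
\gamma_N=\frac{\lceil\gamma N\rceil}{N+1}.
\]
Then $|\gamma_N-\gamma|\le1/(N+1)$, and $\gamma_N=\gamma$ whenever $\gamma(N+1)$ is an integer.

\section{Theoretical guarantees}\label{sec:theory}

\textit{Notation.} For $x=(x^1,\dots,x^K)$ in a direct sum $\mH=\oplus_k\mH_k$ of Hilbert spaces, $|x|$ is the Hilbert norm and $|x|_\vee=\max_k|x^k|$. The projection onto $\mH_k$ is $\Pi_k$, and $\Pi_\xi=\sum_k\xi_k\Pi_k$ for $\xi\in\R^K$. A vector is $j$-sparse if it has at most $j$ nonzero entries. We write $s_j$ for the $j$th largest singular value, $\|\cdot\|_p$ for the $L^p(\Pr)$ norm and $\|\cdot\|_{\Psi_1}$ for the sub-exponential norm. For a covariance operator $\Sigma$ on $\mH$, define
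\[
\kappa_j(\Sigma)=\inf\big\{s_j(\Sigma^{1/2}\Pi_\xi\Sigma^{1/2}):\ \xi\text{ is $j$-sparse},\ |\xi|=1\big\}.
\]
Finally, $L=\lceil\log(nK)\rceil$.

\begin{assumptions}
Let $\phi_j^k$ be the Karhunen--Lo\`eve scores of $\tilde f^k$, and let $\Sigma_f$ be the covariance operator of $\tilde f$ on $(L^2[0,1])^K$. For positive constants $C_H,C_\phi,C_2,v_-,\beta$, for $q\in(0,1]$ and for $\alpha>1/2$, consider the following conditions.
\begin{itemize}
\item[(A1)] Each $\tilde f^k(t)$ has finite variance, and $\|\tilde f^k(s)-\tilde f^k(t)\|_{\Psi_1}\le C_H|s-t|^q$ for all $k,s,t$.
\item[(A2)] $\|\phi_j^k\|_{\Psi_1}\le C_\phi j^{-\alpha}$ for all $j,k$.
\item[(A3)] $\max_{j,k}\Var(\phi_j^k)>v_-$.
\item[(A4)] $\Var(\phi_j^k)\ge C_2j^{-\beta}$ for all $j,k$.
\item[(A5)] $\kappa_j(\Sigma_f)\ge C_2j^{-\beta}$ for all $j$.
\end{itemize}
\end{assumptions}

Conditions (A1)--(A4) are those under which \eqref{eq:old} was obtained. If $G\sim N(0,\Sigma)$, the eigenvalues of $\Sigma^{1/2}\Pi_\xi\Sigma^{1/2}$ are the weights in the chi-square representation of $\sum_k\xi_k|G^k|^2$. Restricting $\xi$ to coordinate vectors therefore turns (A5) into (A4). In particular, (A5) implies (A3) and (A4), and it is equivalent to (A4) when $K=1$.

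\begin{remark}[When (A5) holds]\rm
(a) If the channels are uncorrelated, (A4) implies (A5) with exponent $\beta+1/2$, because $\max_k|\xi_k|\ge j^{-1/2}$.

(b) If $\Sigma\succeq\Sigma'$, then $\Sigma'^{1/2}=U\Sigma^{1/2}$ for a contraction $U$, and so $\kappa_j(\Sigma)\ge\kappa_j(\Sigma')$. Thus (A5) survives the addition of an uncorrelated process with arbitrary dependence across channels. Together with (a), this covers factor models with any number of factors.

(c) Let $\Sigma_f=\Omega\otimes\mathcal C$, where the eigenvalues of $\mathcal C$ are at least $cj^{-\beta}$. For $j$-sparse $\xi$, the matrix $\Omega^{1/2}\mathrm{diag}(\xi)\Omega^{1/2}$ has rank at most $j$ and squared Frobenius norm $\sum_{k,k'}\xi_k\xi_{k'}\Omega_{kk'}^2$. Hence (A5) holds as soon as the matrix $(\Omega_{kk'}^2)$ has eigenvalues bounded away from zero. This includes equicorrelation with a fixed coefficient in $[0,1)$. It also includes singular $\Omega$. Examples are $K\ge3$ independent copies of a curve with their average subtracted, and all pairwise differences of such copies; the eigenvalues are then at least $1/3$ and $2$, respectively.
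\end{remark}

Our main result is the following.

\begin{theorem}[Second-order control of the family-wise error rate]\label{thm:main}
Suppose that (A1), (A2) and (A5) hold. There exist $a$, depending only on $\beta$, and $C$, depending only on the constants in these conditions, with the following property. For all $n\ge3$, $K\ge1$, $N\ge1$, all $T$ with $T^q\ge C\log^{5\beta+3}(nK)$, and all $\gamma\in(0,1)$,
\[
\FWER_\gamma\le\gamma_N+C\,\frac{\log^a(nK)}{n}.
\]
Under the global null,
\[
|\FWER_\gamma-\gamma_N|\le C\,\frac{\log^a(nK)}{n}.
\]
\end{theorem}

The power of $n$ no longer depends on the regularity of the curves, and the grid contributes no error term. Because $C$ does not depend on $\gamma$, the result is also informative for levels that shrink almost as fast as $1/n$. The exponent $a$ produced by the proof is large and we have not optimized it. So although $K$ may grow like $\exp(n^c)$, we claim no improvement in the admissible value of $c$.

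The next result shows that the power of $n$ cannot be improved and that (A5) cannot be replaced by (A4).

\begin{proposition}[Lower bounds]\label{prop:lower}
There exist $c>0$ and $n_0$ such that the following holds under the global null, for all $n\ge n_0$, $T\ge9$ and $N\ge1$.
\begin{itemize}
\item[(i)] For a fixed Gaussian law satisfying (A1)--(A5), $\int_0^1(\FWER_\gamma-\gamma_N)\,d\gamma\ge c/n$.
\item[(ii)] For a law with $K=2$, depending on $n$ but satisfying (A1)--(A4) with constants that do not, $\int_0^1(\FWER_\gamma-\gamma_N)\,d\gamma\ge c/\sqrt n$.
\end{itemize}
\end{proposition}

We derive Theorem~\ref{thm:main} from a statement that does not refer to curves. Let $X,X_1,\dots,X_n$ be i.i.d.\ centered vectors with covariance $\Sigma$ in a finite-dimensional space $\mH=\oplus_{k\le K}\mH_k$. Put $S=n^{-1/2}\sum_iX_i$ and $\hat\Sigma=n^{-1}\sum_i(X_i-\bar X)(X_i-\bar X)^\top$, and let $G\sim N(0,\Sigma)$. Let $F^*$ be the distribution function of $|x|_\vee^2$ under $N(0,\hat\Sigma)$.

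\begin{theorem}[Maxima of many norms]\label{thm:abstract}
Let $n\ge3$. Suppose that $\kappa_{L^5}(\Sigma)\ge\kappa$ for some $\kappa\in(0,1]$, and that
\begin{equation}\label{eq:mom}
\E|X^k|^2\le1,\qquad\big\||X^k|\big\|_p\le p\qquad\text{for all $k$ and all }p\ge2 .
\end{equation}
Then, for a universal constant $C$,
\[
\sup_t\big|\Pr(|S|_\vee^2\le t)-\Pr(|G|_\vee^2\le t)\big|+\sup_{u\in[0,1]}\big|\Pr\big(F^*(|S|_\vee^2)\le u\big)-u\big|\le\frac{(L/\kappa)^C}{n}.
\]
\end{theorem}

The condition on $\kappa_{L^5}$ can always be enforced by a small perturbation. Fix $\sigma\in(0,1]$ and $r=L^5$. Append $r$ independent $N(0,\sigma^2/r)$ coordinates to each vector $T^{-1/2}(Z_i^{k,\ell})_{\ell\le T}$, independently over $i$ and $k$. Then run the same test with the squared Euclidean norms of the longer vectors. This adds a variable distributed as $\sigma^2\chi_r^2/r$ to each $T_n^k$.

\begin{corollary}[Arbitrary dependence]\label{cor:pad}
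Under (A1) and (A2) alone, and for every $T\ge1$, the perturbed test satisfies both conclusions of Theorem~\ref{thm:main} with error term $C\{\log(nK)/\sigma\}^a/n$, where $a$ is universal.
\end{corollary}

In particular, $\sigma$ may tend to zero like a negative power of $\log(nK)$.

We now describe the main ideas behind Theorem~\ref{thm:abstract}.
\begin{enumerate}
\item With overwhelming probability, fewer than $L^3$ channels are near the boundary of the acceptance region (Lemmas~\ref{lem:nondeg}--\ref{lem:ties}).
\item The statistics of these few channels can serve as coordinates. This bounds derivatives of Gaussian probabilities up to order $3L$ (Lemma~\ref{lem:ibp}).
\item An expansion with $L$ terms then gives the error $1/n$ for test functions that are smooth only on the scale $n^{-1/2}$ (Lemma~\ref{lem:smooth}).
\item Below that scale, two channels are both at the boundary with probability about $1/n$. The smoothing can therefore be removed one channel at a time (Proposition~\ref{prop:clt}).
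\item The bootstrap critical value is a constant plus a small sum of independent terms, which we carry along as an additional coordinate.
\end{enumerate}

\begin{remark}[Related work and origin of the tools]\rm
Condition (A5) is a sparse, quantitative analogue of the rank conditions on pencils of quadratic forms used in number theory; see \citet{Muller}. Lemma~\ref{lem:joint} develops the normal-cone argument of \citet{Nazarov}, which \citet{FKLZ} extended to lower-dimensional faces of polytopes. The smooth maximum in Lemma~\ref{lem:ties} is used as in \citet{CCK13}. The algebraic identity in Lemma~\ref{lem:smooth} is due to \citet{Bergstrom}, and the decoupling in Proposition~\ref{prop:clt} is a version of the symmetrization of \citet{Gotze}. Expanding the bootstrap law around $N(0,\Sigma)$ and absorbing the linear part of its quantile into the statistic follows \citet{Koike}, who builds on \citet{Hall92}. The treatment of finite $N$ goes back to \citet{Hall86}.
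\end{remark}

\newpage
\section*{Supplementary Material}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S.\arabic{subsection}}

\subsection{Notation and conventions for the proofs}\label{sec:notation}

In this section, in Section~\ref{sec:pfabstract} and in Section~\ref{sec:tech}, the assumptions of Theorem~\ref{thm:abstract} are in force and $c,C$ denote universal constants. Put
\[
\Lambda=L/\kappa\ge2,\qquad J=L^3,\qquad r=L^5,\qquad R=L^7 .
\]
We may assume that $n\ge\Lambda^{C_0}$, since otherwise Theorem~\ref{thm:abstract} is trivial. The universal constant $C_0$ is chosen last, and no other constant in the proof depends on it. Thus $L$ is as large as we wish, and each $\Lambda^C$ that occurs is smaller than any required positive power of $n$.

A quantity is \emph{negligible} if it is at most $Ce^{-cL^3}$. It remains so after multiplication by $e^{CL^2}$. An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has negligible probability.

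\paragraph{Two inequalities.} For independent centered $V_i$ in a Hilbert space and $p\ge2$, symmetrization and the Kahane--Khintchine and Minkowski inequalities give
\begin{equation}\label{eq:MZ}
\Big\|\big|\textstyle\sum_iV_i\big|\Big\|_p\le C\sqrt p\,\Big(\sum_i\big\||V_i|\big\|_p^2\Big)^{1/2}.
\end{equation}
All w.o.p.\ upper bounds for sums below follow from \eqref{eq:MZ} with $p=L^4$, Markov's inequality and a union bound over channels or pairs of channels. Next, for a centered real variable $\omega$,
\begin{equation}\label{eq:cf}
\E\omega^4\le\E\omega^2\quad\Longrightarrow\quad|\E e^{\ii\omega}|\le\exp(-\E\omega^2/3).
\end{equation}
Indeed, with an independent copy $\omega'$ we have $|\E e^{\ii\omega}|^2=\E\cos(\omega-\omega')\le1-\E\omega^2+\E\omega^4/3$.

\paragraph{Admissible vectors.} For a symmetric operator $D$, let $|D|_*$ be the largest of the Frobenius norms of the blocks $\Pi_kD\Pi_{k'}$ and of the numbers $|\Tr(\Pi_kD)|$. A random vector $W\in\mH$ is \emph{admissible} if its law has one of the following forms:
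\begin{itemize}
\item[(a)] that of $n^{-1/2}\sum_{i\le m}X_i+\sqrt v\,G$, with $G$ independent of the $X_i$ and $m/n+v\in[1/2,1]$;
\item[(b)] $N(0,v\Sigma+D)$, with $v\in[1/2,1]$ and $|D|_*\le n^{-1/3}$.
\end{itemize}
Let $W$ be admissible, or any sum of independent copies of $X$ and $G$ whose squared weights add up to at most one. Then \eqref{eq:MZ} gives
\begin{equation}\label{eq:tail}
\big\||W|_\vee\big\|_{p}\le CL^6\quad(p\le L^4),\qquad\Pr(|W|_\vee>R)\le e^{-L^4}.
\end{equation}

\paragraph{An additional coordinate.} We also work in $\mH\oplus\R$. The last coordinate of $y$ is $y^0$, it is included in the maximum $|y|_\vee$, and $\mH$ is identified with $\{y^0=0\}$. Norms of multilinear forms with respect to $|\cdot|_\vee$ are denoted by the same symbol. Put
\[
Q_k(y)=|y^k|^2+y^0,\qquad Q=(Q_1,\dots,Q_K).
\]
Let $Y=(X,\eta)$, where $\eta$ is a centered real variable, possibly dependent on $X$ and possibly zero, such that
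\begin{equation}\label{eq:eta}
\|\eta\|_p\le\varsigma p^2\quad(p\ge2),\qquad\varsigma\le n^{-2/5}.
\end{equation}
Let $\bar S=(S,S^0)=n^{-1/2}\sum_{i\le n}Y_i$ for independent copies $Y_i$ of $Y$. Let $\bar G=(G,G^0)$ be centered Gaussian with the covariance of $Y$.

\paragraph{Test functions.} Let $\Psi$ be the distribution function of a sum $\zeta$ of $L^2$ independent uniform variables on $[-L^{-2},L^{-2}]$. Then $\Psi(-1)=0$, $\Psi(1)=1$ and $|\Psi^{(i)}|\le L^{2i}$ for $i<L^2$. The even function $\chi(u)=\Psi(u+2)-\Psi(u-2)$ obeys the same bounds, equals one on $[-1,1]$ and vanishes outside $[-3,3]$. For $\tau\in\R^K$ and $(nK)^{-3}\le\lambda\le1$, define
\[
H(u)=\prod_{k=1}^K\Psi\Big(\frac{\tau_k-u_k}{\lambda}\Big),\qquad h=h_{\tau,\lambda}=H\circ Q .
\]
A scalar $t$ in place of $\tau$ stands for $(t,\dots,t)$. For $\mathbf k\in\{1,\dots,K\}^m$ write $\partial_{\mathbf k}=\partial_{k_1}\cdots\partial_{k_m}$.

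By the chain rule, if $|v_i|_\vee\le1$ then $\nabla^mh(y)[v_1,\dots,v_m]$ is a sum of at most $m^m$ expressions
\begin{equation}\label{eq:chain}
2^m\sum_{\mathbf k\in\{1,\dots,K\}^{m'}}\partial_{\mathbf k}H(Q(y))\,p_{\mathbf k}(y),\qquad1\le m'\le m .
\end{equation}
Here the polynomials $p_{\mathbf k}$ satisfy $|p_{\mathbf k}(y)|\le(1+|y|_\vee)^{m'}$, also for complex $y$. For $m\le3L$ we thus have the crude bounds
\begin{equation}\label{eq:crude}
\sum_{\mathbf k}|\partial_{\mathbf k}H|\le(KL^2/\lambda)^m\le e^{CLm},\qquad|\nabla^mh(y)|_\vee\le e^{CLm}(1+|y|_\vee)^m .
\end{equation}

\subsection{Proofs}

\subsubsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:pad}}

In this proof, constants may depend on the model parameters.

\medskip\noindent\textbf{Step 1: moments.}
For $p\ge2$, Parseval's identity, Minkowski's inequality and (A2) give
\[
\Big\|\Big(\int(\tilde f^k)^2\Big)^{1/2}\Big\|_p\le\Big(\sum_j\|\phi_j^k\|_p^2\Big)^{1/2}\le Cp .
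\]
Since $\tilde f^k(t)=\int\tilde f^k(s)\,ds+\int\{\tilde f^k(t)-\tilde f^k(s)\}\,ds$, condition (A1) yields $\sup_t\|\tilde f^k(t)\|_p\le Cp$. Hence $X^k=B^{-1}T^{-1/2}(\tilde f^k(t_\ell))_{\ell\le T}$ satisfies \eqref{eq:mom} for a constant $B$ that does not depend on $T$.

\medskip\noindent\textbf{Step 2: condition (A5) on the grid.}
Define $\mathcal J:\mH\to L^2(\Pr)$ by $\mathcal Jv=\langle v,X\rangle$, so that $\mathcal J^*\mathcal J=\Sigma$. By polar decomposition, $\Sigma^{1/2}\Pi_\xi\Sigma^{1/2}$ has the same nonzero singular values as $\mathcal J\Pi_\xi\mathcal J^*$. The latter is the integral operator on $L^2(\Pr)$ with kernel
\[
B^{-2}\sum_k\xi_k\,\frac1T\sum_\ell\tilde f^k(t_\ell;\omega)\tilde f^k(t_\ell;\omega').
\]
The same holds for $\Sigma_f$, with an integral in place of the average and without $B^{-2}$. By (A1) and Step~1, each average differs from its integral by at most $CT^{-q}$ in $L^2(\Pr\otimes\Pr)$. Weyl's inequality for singular values gives
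\[
B^2\kappa_r(\Sigma)\ge C_2r^{-\beta}-C\sqrt r\,T^{-q}\ge C_2r^{-\beta}/2,\qquad r=L^5,
\]
by the assumption on $T$. So Theorem~\ref{thm:abstract} applies, and its bound is at most $C\log^a(nK)/n$.

For Corollary~\ref{cor:pad}, the appended coordinates preserve \eqref{eq:mom} after $B$ is enlarged. They contribute the eigenvalues $\xi_k\sigma^2/(rB^2)$ to $\Sigma^{1/2}\Pi_\xi\Sigma^{1/2}$, each with multiplicity $r$. Hence $\kappa_r(\Sigma)\ge\sigma^2r^{-3/2}B^{-2}$ for every $T$.

\medskip\noindent\textbf{Step 3: finitely many draws.}
Under the global null, a rejection occurs exactly when at most $\lceil\gamma N\rceil-1$ bootstrap draws exceed $T_n$. Therefore $\FWER_\gamma=\E\,b(F^*(|S|_\vee^2))$, where
\[
b(u)=\Pr\{\mathrm{Bin}(N,1-u)\le\lceil\gamma N\rceil-1\}.
\]
The function $b$ increases from $0$ to $1$. Its integral over $[0,1]$ is $\gamma_N$, because each binomial probability integrates to $1/(N+1)$. Integration by parts and Theorem~\ref{thm:abstract} give the two-sided bound.

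Neither the bootstrap draws nor the statistics of the true hypotheses change when the means are subtracted from the data. So $\FWER_\gamma$ is largest under the global null, which gives the one-sided bound. \hfill$\Box$

\subsubsection{Proof of Theorem~\ref{thm:abstract}}\label{sec:pfabstract}

The bound on the first supremum is Proposition~\ref{prop:clt} with $\eta=0$. For the second we use that proposition and Lemma~\ref{lem:ibp}. Let $\lambda_0=(nK)^{-3}$, let $h_t$ be the restriction of $h_{t,\lambda_0}$ to $\mH$, and put
\[
F(t)=\E h_t(G),\qquad A_t=\E\nabla^2h_t(G),\qquad\Delta=\hat\Sigma-\Sigma .
\]
By \eqref{eq:MZ}, w.o.p.
\begin{equation}\label{eq:event}
|\Delta|_*\le\Lambda^C/\sqrt n,\qquad|\bar X|_\vee\le R/\sqrt n .
\end{equation}

\medskip\noindent\textbf{Step 1: the Gaussian distribution function.}
Every block $\Pi_k\Sigma\Pi_k$ has two eigenvalues of size at least $\kappa$. On the event \eqref{eq:event}, the blocks of $\hat\Sigma$ have two of size at least $\kappa/2$. Under either Gaussian law, each $|x^k|^2$ therefore has a density bounded by $1/\kappa$. Consequently,
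\begin{equation}\label{eq:tiny}
h_t(x)=\mathbf 1\{|x|_\vee^2\le t\}\quad\text{except with probability at most }2K\lambda_0/\kappa\le n^{-2}.
\end{equation}
Put $w(t)=\min\{F(t),1-F(t)\}$. Differentiation in $t$ acts on $H$ as $-\sum_k\partial_k$, so Lemma~\ref{lem:ibp} and \eqref{eq:chain} give
\begin{equation}\label{eq:Fbounds}
|F''(t)|\le\Lambda^C,\qquad|A_t|_\vee\le\Lambda^C\{w(t)+1/n\}.
\end{equation}

We also need a lower bound on $F'$. Suppose that $w(t)\ge1/n$; then $t\le R^2+\lambda_0$ by \eqref{eq:tail}. For standard normal $Z$ and Lipschitz $\varphi$, one has $\E|\varphi(Z)-\E\varphi(Z)|\le\sqrt{\pi/2}\,\E|\nabla\varphi(Z)|$ \citep{Pisier}. Take $\varphi(z)=h_t(\Sigma^{1/2}z)$. The operator $\Sigma^{1/2}\Pi_k$ has norm at most one, and $|x^k|\le2R$ wherever $\partial_kH(Q(x))\ne0$. Hence $|\nabla\varphi|\le4R\sum_k|\partial_kH|$, and the last sum has expectation $F'(t)$. On the other hand, $\E|\varphi-\E\varphi|\ge\Var\varphi\ge F(1-F)-n^{-2}$ by \eqref{eq:tiny}. Thus $F'(t)\ge cw(t)/R$, and
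\begin{equation}\label{eq:ratio}
|A_t|_\vee\le\Lambda^CF'(t)\quad\text{and}\quad F'(t)>0\qquad\text{whenever }w(t)\ge1/n .
\end{equation}

\medskip\noindent\textbf{Step 2: expansion of the bootstrap distribution function.}
Condition on data satisfying \eqref{eq:event}. Let $G_s\sim N(0,(1-s)\hat\Sigma+s\Sigma)$, $g(s)=\E h_t(G_s)$ and $\mathcal L=\langle\Delta,\nabla^2\rangle$. Gaussian interpolation gives $g'(s)=-\frac12\E\mathcal Lh_t(G_s)$ and $g''(s)=\frac14\E\mathcal L^2h_t(G_s)$. Here
\[
\mathcal Lh_t(x)=4\sum_{k,k'}\partial_k\partial_{k'}H\,\langle x,\Pi_k\Delta\Pi_{k'}x\rangle+2\sum_k\partial_kH\,\Tr(\Pi_k\Delta).
\]
A second application of $\mathcal L$ produces only two further kinds of factors, namely $\langle x,\Pi_k\Delta\Pi_{k'}\Delta\Pi_{k''}x\rangle$ and $\Tr(\Pi_k\Delta\Pi_{k'}\Delta)$. Hence $\mathcal L^2h_t$ consists of a bounded number of sums $\sum_{\mathbf k}\partial_{\mathbf k}H\,p_{\mathbf k}$ of orders $m\le4$, with $|p_{\mathbf k}(x)|\le C|\Delta|_*^2(1+|x|_\vee)^m$.

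With $s'=\min(s,s_0)$ and $s_0$ from Lemma~\ref{lem:ibp}, we can write $G_s=W+\sqrt{s'}G$, where $W$ is independent of $G$ and admissible of type (b). That lemma and \eqref{eq:crude} give $|g''(s)|\le\Lambda^Cn^{-1}\min(s^{-2},e^{CL})$. Now
\[
g(0)=g(1)-g'(1)+\int_0^1sg''(s)\,ds,\qquad\int_0^1s\min(s^{-2},e^{CL})\,ds\le CL .
\]
Put $F_1(t)=\frac12\langle\Delta,A_t\rangle$. Using \eqref{eq:tiny}, we obtain the first of the bounds
\begin{equation}\label{eq:expansion}
\sup_t|F^*(t)-F(t)-F_1(t)|\le\Lambda^C/n,\qquad\sup_t|F_1'(t)|\le\Lambda^C/\sqrt n .
\end{equation}
The second follows by applying Lemma~\ref{lem:ibp} to $\partial_t\mathcal Lh_t(G)$.

\medskip\noindent\textbf{Step 3: the random critical value.}
Fix $u\in[1/n,1-1/n]$ and a number $t$ with $F(t)=u$. Define
\[
\eta=\frac{A_t[X,X]-\E A_t[X,X]}{2\sqrt n\,F'(t)} .
\]
By \eqref{eq:ratio} and \eqref{eq:mom}, condition \eqref{eq:eta} holds with $\varsigma=\Lambda^C/\sqrt n$, and $|S^0|\le\Lambda^C/\sqrt n$ w.o.p. Moreover,
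\[
F'(t)S^0=F_1(t)+\tfrac12A_t[\bar X,\bar X].
\]
Taylor's formula together with \eqref{eq:event}, \eqref{eq:Fbounds} and \eqref{eq:expansion} shows that, w.o.p.,
\[
|F^*(t-S^0)-u|\le\Lambda^C/n .
\]
Proposition~\ref{prop:clt} and \eqref{eq:tiny} give $|\Pr(|S|_\vee^2\le t-S^0)-u|\le\Lambda^C/n$. Since $F^*$ is nondecreasing, there is $\eps=\Lambda^C/n$ such that $U=F^*(|S|_\vee^2)$ satisfies
\[
\Pr(U\le u+\eps)\ge u-\eps,\qquad\Pr(U<u-\eps)\le u+\eps .
\]
For $v\in[0,1]$, take $u=v-\eps$ in the first inequality and $u=v+2\eps$ in the second. This gives $v-2\eps\le\Pr(U\le v)\le v+3\eps$. If either value of $u$ lies outside $[1/n,1-1/n]$, the corresponding bound is trivial. \hfill$\Box$

\subsubsection{Proof of Proposition~\ref{prop:lower}}

Under the global null, $\int_0^1\FWER_\gamma\,d\gamma=\E\hat F(T_n)$, while $\int_0^1\gamma_N\,d\gamma=1/2$. The integral in the proposition therefore equals $\Pr\{T_n(e)\le T_n\}-1/2$ for every $N$.

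With independent standard normal coefficients, let
\[
g(t)=\xi_0+\sqrt2\sum_{j\ge1}j^{-2}\{\xi_j\cos(2\pi jt)+\xi_j'\sin(2\pi jt)\}.
\]
This process satisfies (A1)--(A5) with $K=1$, $q=1$, $\alpha=2$ and $\beta=4$. The covariance matrix of $T^{-1/2}(g(t_\ell))_\ell$ is circulant, with trace at most $4$. For $T\ge9$, the constant vector has an eigenvalue in $[1,2]$, and eight other eigenvalues are at least $4^{-4}$. Thus $T^{-1}\sum_\ell g(t_\ell)^2=Z^2+V$, where the grid average $Z$ is normal and independent of $V$. The characteristic function of $V$ is bounded by $(1+c\xi^2)^{-2}$. So $V$ and $Z^2+V$ have distribution functions with three bounded derivatives, and bounded moments of each order, uniformly in $T$.

Put $\rho^2=n^{-1}\sum_i(e_i-\bar e)^2\sim\chi^2_{n-1}/n$. For independent copies $g_i$ of $g$, the processes $n^{-1/2}\sum_ig_i$ and $\rho^{-1}n^{-1/2}\sum_i(e_i-\bar e)g_i$ are independent copies of $g$, and they are independent of $e$. Let $(Z,V)$ and $(Z',V')$ be their decompositions.

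\smallskip
(i) Take $\tilde f=g$ and $\pi(x)=\Pr\{e^x(Z'^2+V')\le Z^2+V\}$. Then $\pi(x)+\pi(-x)=1$, so $\pi(0)=1/2$ and $\pi''(0)=0$. Also $|\pi'''(x)|\le C(1+e^{3x})$. If $p$ is the density of $Z^2+V$, then $\pi'(0)=-\int tp(t)^2dt\le-c$, because a fixed compact subinterval of $(0,\infty)$ carries half of the mass. Jensen's inequality gives $\E\log\rho^2\le-1/n$, and $\E\{|\log\rho^2|^3(1+\rho^6)\}=O(n^{-3/2})$. Hence $\E\pi(\log\rho^2)\ge1/2+c/n$ for large $n$.

\smallskip
(ii) Take $\tilde f^1=g+b$ and $\tilde f^2=g-b$. Here $b$ is independent of $g$, equals $\pm1$ with probability $1/(20n)$ each, and is zero otherwise. Only the score of the constant eigenfunction changes, so (A1)--(A4) hold uniformly in $n$. With $x=n^{-1/2}|\sum_ib_i|$ and $x^*=n^{-1/2}|\sum_ie_i(b_i-\bar b)|$,
\[
T_n=(|Z|+x)^2+V,\qquad T_n(e)=(\rho|Z'|+x^*)^2+\rho^2V' .
\]
Let $\pi(x,x^*,\rho)$ be the conditional probability that $T_n(e)\le T_n$. Integrating out $V$ first shows that its second derivatives are bounded by $C(1+x+x^*+\rho)^2$. Furthermore, $\pi(x,x,1)=1/2$ and $\E\rho=1+O(1/n)$. Taylor's formula at $(0,0,1)$ yields
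\[
\E\pi=\tfrac12+c_1\E(x-x^*)+O(1/n),\qquad c_1=2\E\big[|Z|\,p_0(Z'^2-Z^2)\big],
\]
where $p_0$ is the density of $V-V'$. This density is uniformly Lipschitz, and $p_0(0)\ge c$ because $\E V\le4$. So $c_1\ge c$. Finally, with $M=\sum_ib_i^2$,
\[
\sqrt n\,\E x\ge\Pr(M=1)\ge0.09,\qquad\sqrt n\,\E x^*\le\E|e_1|\,\E\sqrt M\le0.8\,\E M=0.08 .
\]
This proves (ii). \hfill$\Box$

\subsection{Technical results}\label{sec:tech}

\subsubsection{Anti-concentration bounds}

Consider the following properties of a point $x\in\mH$.
\begin{itemize}
\item[(G1)] $|x|_\vee\le R$.
\item[(G2)] $|\Sigma^{1/2}\Pi_\xi x|\ge\kappa|\xi|$ for every $2J$-sparse $\xi$.
\end{itemize}
Given $\tau\in\R^K$ and disjoint nonempty sets of channels $I_1,\dots,I_J$, put $M_i(x)=\max_{k\in I_i}(|x^k|^2-\tau_k)$.

\begin{lemma}\label{lem:nondeg}
An admissible $W$ satisfies (G1) and (G2) except with probability at most $Ce^{-cL^4}$.
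\end{lemma}

\begin{lemma}[Joint anti-concentration]\label{lem:joint}
If $W$ is admissible of type (b), then for all $\tau$, $I_1,\dots,I_J$ and $\eps>0$,
\[
\Pr\Big(W\text{ satisfies (G1) and (G2)},\ \max_{i\le J}|M_i(W)|\le\eps\Big)\le(\Lambda^C\eps)^J .
\]
\end{lemma}

\begin{lemma}[Few ties]\label{lem:ties}
There is $\delta=\Lambda^{-C}$ such that, for every $\tau$, every admissible $W$ has the following property w.o.p.
\begin{itemize}
\item[(G3)] Either $|W^k|^2>\tau_k+\delta$ for some $k$, or the set $I=\{k:|W^k|^2\ge\tau_k-\delta\}$ has fewer than $J$ elements.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:nondeg}.}
Property (G1) is covered by \eqref{eq:tail}. Fix a $2J$-sparse unit vector $\xi$ and let $A=\Sigma^{1/2}\Pi_\xi$, so that $|Ax|\le\sqrt{2J}|x|_\vee$. The covariance of $AX$ is $(\Sigma^{1/2}\Pi_\xi\Sigma^{1/2})^2$. Hence $\Var\langle g,AX\rangle\ge\kappa^2|g|^2$ for all $g$ in some subspace of dimension $r$. We claim that for such $g$ with $|g|\le r$,
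\[
|\E\exp(\ii\langle g,AW\rangle/\kappa)|\le e^{-|g|^2/6}.
\]
In case (a), the variable $\omega=\langle g,AX\rangle/(\kappa\sqrt n)$ has $\E\omega^2\ge|g|^2/n$ and $\E\omega^4\le\Lambda^C|g|^2/n^2$. By \eqref{eq:cf}, the left side is at most $\exp\{-(m/3n+v/2)|g|^2\}$. In case (b), $\Var\langle g,AW\rangle\ge(\kappa^2/2-2Jn^{-1/3})|g|^2\ge\kappa^2|g|^2/3$. This proves the claim.

Let $P$ be the projection onto the subspace, and average over a standard normal $g$ in it. This gives
\begin{equation}\label{eq:smallball}
\Pr(|AW|\le2\kappa)\le e^2\,\E e^{-|PAW|^2/(2\kappa^2)}\le e^2\{(4/3)^{-r/2}+\Pr(|g|>r)\}\le Ce^{-cL^5}.
\end{equation}
On each possible support of $\xi$, take a $\kappa/(R\sqrt{2J})$-net of the unit sphere. Together these nets have at most $(K\Lambda^C)^{2J}\le e^{CL^4}$ points. If (G1) holds and $|\Sigma^{1/2}\Pi_\xi W|>2\kappa$ at all these points, then (G2) holds. A union bound finishes the proof. \hfill$\Box$

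\medskip\noindent\textbf{Proof of Lemma~\ref{lem:joint}.}
Write $W=\Omega^{1/2}Z$ with $Z$ standard normal. Put $\psi_k(z)=|\Pi_k\Omega^{1/2}z|^2$, and regard each $M_i$ as a convex function of $z$. Let $\mathcal E$ be the set of $z$ in the event under consideration. The gradients $\nabla\psi_k$ are $4$-Lipschitz. For $z\in\mathcal E$ we have $|\nabla\psi_k(z)|\le3R$ and $\langle z,\nabla\psi_k(z)\rangle\le2R^2$. For such $z$ and $2J$-sparse $\xi$, we also have
\begin{equation}\label{eq:gram}
\Big|\sum_k\xi_k\nabla\psi_k(z)\Big|^2\ge4(\kappa^2/2-2JR^2n^{-1/3})|\xi|^2\ge\kappa^2|\xi|^2 .
\end{equation}
Let $k_i(z)$ be the first index that attains $M_i(z)$, and let $\rho=(LJR^2)^{-1}$. For $b\in[0,\rho]^J$ and $z\in\mathcal E$, define
\[
\Phi_b(z)=z+\sum_{i\le J}b_i\nabla\psi_{k_i(z)}(z).
\]
Then $\Phi_b(z)-z$ is a subgradient of $\sum_ib_iM_i$ at $z$. If $\Phi_b(z)=\Phi_{b'}(z')$, adding the two subgradient inequalities gives
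\begin{equation}\label{eq:mono}
|z-z'|^2\le\sum_i(b_i-b_i')\{M_i(z')-M_i(z)\}\le2\eps\sqrt J\,|b-b'| .
\end{equation}

In particular, $\Phi_b$ is injective. On each piece of $\mathcal E$ where the $k_i$ are constant, it is a symmetric linear map that dominates the identity, so its Jacobian is at least one. Also $|\Phi_b(z)|^2-|z|^2\le4J\rho R^2+9J^2\rho^2R^2\le1$. A change of variables yields
\begin{equation}\label{eq:image}
\Pr\{Z\in\Phi_b(\mathcal E)\}\ge e^{-1/2}\,\Pr(Z\in\mathcal E).
\end{equation}

Next we show that these images overlap little. Suppose again that $\Phi_b(z)=\Phi_{b'}(z')$, and put $\xi=\sum_i(b_i\mathbf e_{k_i(z)}-b_i'\mathbf e_{k_i(z')})$, where $\mathbf e_k$ are the coordinate vectors. This vector is $2J$-sparse. Since the groups are disjoint and $b,b'\ge0$, it satisfies $|\xi|\ge|b-b'|$. Moreover,
\[
\sum_k\xi_k\nabla\psi_k(z)=z'-z+\sum_ib_i'\{\nabla\psi_{k_i(z')}(z')-\nabla\psi_{k_i(z')}(z)\},
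\]
which has norm at most $2|z-z'|$. By \eqref{eq:gram} and \eqref{eq:mono}, $|b-b'|\le8\sqrt J\eps/\kappa^2$.

So, for every $w$, the set $\{b:w\in\Phi_b(\mathcal E)\}$ has volume at most $(8\sqrt J\eps/\kappa^2)^J$. Integrating \eqref{eq:image} over $b\in[0,\rho]^J$ and using Fubini's theorem proves the lemma. \hfill$\Box$

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:ties}.}
We may assume $K\ge J$. Fix $I_1,\dots,I_J$ and define
\[
\tilde M_i(x)=\frac\delta L\log\sum_{k\in I_i}e^{L(|x^k|^2-\tau_k)/\delta},\qquad w(x)=\prod_{i\le J}\frac1{\cosh(\tilde M_i(x)/\delta)} .
\]
Then $0\le\tilde M_i-M_i\le\delta$. Hence $w\ge4^{-J}$ wherever $\max_i|M_i|\le\delta$, and $w\le\prod_i(Ce^{-|M_i|/\delta})$ everywhere.

First let $W$ be of type (b). Cover $\R^J$ by a grid of cubes of side $2\delta$. Shifting $\tau$ by a constant on each group shows that Lemma~\ref{lem:joint} applies to every cube. Summing over the cubes and using Lemma~\ref{lem:nondeg}, we get $\E w(W)\le(\Lambda^C\delta)^J+Ce^{-cL^4}$. We now fix $\delta=\Lambda^{-C}$ so that
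\begin{equation}\label{eq:w}
\E w(W)\le Ce^{-4J}.
\end{equation}

To extend \eqref{eq:w} to type (a), regard $\log w$ as a function of the variables $|x^k|^2$. For orders one to three, the absolute values of its partial derivatives sum to at most $CJ(L/\delta)^3$. This follows because the corresponding sums for $\log\sum_ke^{u_k}$ and the derivatives of $\log\cosh$ are bounded. Therefore
\[
|\nabla\log w(x)|_\vee\le\Lambda^C(1+|x|_\vee),\qquad|\nabla^3w(x)|_\vee\le\Lambda^C(1+|x|_\vee)^3w(x).
\]
In particular, $w(x+z)/w(x)\in[1/2,2]$ when $|x|_\vee\le R$ and $|z|_\vee\le R/\sqrt n$.

Let $W_l$ arise from $W$ by replacing $X_{l+1},\dots,X_m$ with independent copies of $G$. Expand $w(W_l)$ and $w(W_{l-1})$ around their common part $W^\circ$. The terms up to order two have equal expectations, so by \eqref{eq:tail},
\begin{align*}
\E w(W_l)-\E w(W_{l-1})&\le\Lambda^Cn^{-3/2}\,\E\big[w(W^\circ)\mathbf 1\{|W^\circ|_\vee\le R\}\big]+Ce^{-cL^4}\\
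&\le n^{-1}\E w(W_{l-1})+Ce^{-cL^4}.
\end{align*}
Since $W_0$ is of type (b), iteration proves \eqref{eq:w} for $W=W_m$. In both cases, then, $\Pr(\max_i|M_i(W)|\le\delta)\le C4^Je^{-4J}$.

Finally, assign the channels independently and uniformly to $J$ groups. If (G3) fails, then $J$ given elements of $I$ fall into distinct groups with probability $J!/J^J\ge e^{-J}$. In that case all groups are nonempty and $\max_i|M_i(W)|\le\delta$. Hence (G3) fails with probability at most $C(4e)^Je^{-4J}\le Ce^{-J}$. \hfill$\Box$

\subsubsection{Derivatives of smoothed probabilities}

\begin{lemma}\label{lem:ibp}
There is $s_0=\Lambda^{-C}\le1/4$ with the following property. Let $V=W+W'+\sqrt s\,\bar G$, where $0\le s\le s_0$, $W$ is admissible, $\||W'|_\vee\|_J\le n^{-1/3}$, and $\bar G$ is independent of $(W,W')$. Let $(nK)^{-3}\le\lambda\le\delta/4$, $\tau\in\R^K$ and $1\le m\le3L$. For $\mathbf k\in\{1,\dots,K\}^m$, let $p_{\mathbf k}$ be polynomials with $|p_{\mathbf k}(y)|\le(1+|y|_\vee)^m$ for all complex $y$. Then
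\[
\sum_{\mathbf k}\big|\E[\partial_{\mathbf k}H(Q(V))\,p_{\mathbf k}(V)]\big|
\]
is at most $\Lambda^{Cm}\lambda^{-m}$. If $s>0$, it is also at most
\[
\Lambda^{Cm}s^{-m/2}\big(\min\{\E h(V),1-\E h(V)\}+1/n\big).
\]
\end{lemma}

Combined with \eqref{eq:chain}, the lemma gives
\begin{equation}\label{eq:deriv}
|\E\nabla^mh(V)|_\vee\le\Lambda^{Cm}\max(\lambda^2,s)^{-m/2}.
\end{equation}
By splitting off an independent Gaussian part, it applies with $s=s_0$ to $\sqrt v\,\bar G$ for $v\in[3/4,1]$. Taking $\eta=0$, it also applies to $G$. In these cases the factor $s^{-m/2}$ is absorbed into $\Lambda^{Cm}$.

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:ibp}.}
By \eqref{eq:crude} and the Cauchy--Schwarz inequality, events of negligible probability contribute negligibly to the sum. We therefore condition on $(W,W')$ and assume that (G1)--(G3) hold and that $|W'|_\vee\le3n^{-1/3}$. Put $y=W+W'$.

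\medskip\noindent\textbf{Step 1: localization.}
If $s_0$ is a small enough power of $1/\Lambda$, then $|Q_k(y')-|W^k|^2|\le\delta/2$ for all $k$ whenever $|y'-y|_\vee\le2R\sqrt s$. In the first case of (G3), $H$ vanishes near all such $Q(y')$. In the second case, it agrees there with the product $H_I$ of the factors with $k\in I$. So at most $J^m$ multi-indices contribute, each by at most $(L^2/\lambda)^m(CR)^m$. Since $|\bar G|_\vee\le R$ w.o.p., the first bound follows. For the second bound, only the second case with $d=|I|\ge1$ needs attention.

\medskip\noindent\textbf{Step 2: a change of variables.}
Write $\bar G=\Gamma Z$ with $Z$ standard normal, so that $|\Gamma z|_\vee\le|z|$. Define the linear map
\[
Az=\big(2\langle y^k,(\Gamma z)^k\rangle+(\Gamma z)^0\big)_{k\in I}.
\]
By (G2) and \eqref{eq:eta}, $|A^\top\xi|\ge\{2\kappa-\sqrt J(6n^{-1/3}+4\varsigma)\}|\xi|\ge\kappa|\xi|$. Hence $A$ maps $(\ker A)^\perp\cong\R^d$ onto $\R^I$, with an inverse of norm at most $1/\kappa$.

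Decompose $Z=Z'+z$, with $Z'\in\ker A$ and $z$ standard normal in $\R^d$. Condition on $Z'$ as well, and assume $|\Gamma Z'|_\vee\le R$, which holds w.o.p. Then $(Q_k(V))_{k\in I}=u+\sqrt s\,A\Theta(z)$ for a fixed vector $u$, where
\[
\Theta(z)=z+\sqrt s\,A^{-1}\big(\langle2(\Gamma Z')^k+(\Gamma z)^k,(\Gamma z)^k\rangle\big)_{k\in I}.
\]
Extend this polynomial map to $\mathbb C^d$. On the complex ball $|z|\le R$, its derivative differs from the identity by at most $4R\sqrt{sJ}/\kappa\le R^{-3}$, if $s_0$ is small enough. So $\Theta$ is injective on that ball. By the contraction principle, it has a holomorphic inverse $\vartheta$ on $|w|<R-1$. This inverse is real at real points, and
\[
|\vartheta(w)-w|\le R^{-2},\qquad\|D\vartheta(w)-\mathrm{Id}\|\le2R^{-3}.
\]

Let $\varphi_d$ be the standard normal density and put $\rho(w)=\varphi_d(\vartheta(w))\det D\vartheta(w)$. For real $w$ with $|w|\le L^4$ and complex $w'$ with $|w'|\le1/R$, the last display gives
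\begin{equation}\label{eq:harnack}
|\rho(w+w')|\le C\varphi_d(w)\le C\rho(w).
\end{equation}
At the same points, $\tilde p_{\mathbf k}(\cdot)=p_{\mathbf k}(y+\sqrt s\,\Gamma(Z'+\vartheta(\cdot)))$ is bounded by $(CR)^m$.

\medskip\noindent\textbf{Step 3: integration by parts.}
Let $\bar\chi(w)=\prod_{i\le d}\chi(w_i/L^2)$. It is supported in $|w|\le L^4$, and its partial derivatives up to order $m$ are bounded by one. The weight $\bar\chi(\Theta(z))\mathbf 1\{|z|\le R\}$ equals one w.o.p. After inserting it, the conditional expectation vanishes for $\mathbf k\notin I^m$, and otherwise equals
\[
\int(\partial_{\mathbf k}H_I)(u+\sqrt s\,Aw)\,\bar\chi(w)\rho(w)\tilde p_{\mathbf k}(w)\,dw .
\]
Each $\partial_k$ is a derivative in $w$ along a vector of length at most $1/(\kappa\sqrt s)$. We may replace $H_I$ by $H_I-\iota$ with $\iota\in\{0,1\}$, and we integrate by parts $m$ times.

Apply Cauchy's estimate on polydiscs of radius $1/(mR)$, together with \eqref{eq:harnack} and Leibniz's rule. Every $m$th derivative of $\bar\chi\rho\tilde p_{\mathbf k}$ along unit vectors is then bounded by $\Lambda^{Cm}\rho$ on the support of $\bar\chi$. So the integral has modulus at most
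\[
\Lambda^{Cm}s^{-m/2}\,\E\big[\,|h(V)-\iota|\ \big|\ W,W',Z'\big].
\]
Sum over the at most $J^m$ multi-indices, take expectations, and choose the better value of $\iota$. \hfill$\Box$

\subsubsection{Gaussian approximation at rate $1/n$}

Put $\eps_n=1/n+\varsigma^2$.

\begin{lemma}\label{lem:smooth}
There is $\lambda\in[n^{-1/2},\Lambda^Cn^{-1/2}]$, depending only on $n$ and $\Lambda$, such that for all $\tau\in\R^K$,
\[
|\E h_{\tau,\lambda}(\bar S)-\E h_{\tau,\lambda}(G)|\le\Lambda^C\eps_n .
\]
\end{lemma}

\begin{proposition}\label{prop:clt}
Under \eqref{eq:eta}, $\ \sup_t|\Pr(|S|_\vee^2+S^0\le t)-\Pr(|G|_\vee^2\le t)|\le\Lambda^C\eps_n$.
\end{proposition}

\noindent\textbf{Proof of Lemma~\ref{lem:smooth}.}

\medskip\noindent\textbf{Step 1: an expansion with $L$ terms.}
Consider the commuting operators $\mathsf M\varphi(y)=\E\varphi(y+Y/\sqrt n)$ and $\mathsf N\varphi(y)=\E\varphi(y+\bar G/\sqrt n)$, and put $\mathsf D=\mathsf M-\mathsf N$. Expanding $(\mathsf N+\mathsf D)^n$ and stopping at the $L$th factor $\mathsf D$ gives Bergstr\"om's identity
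\begin{equation}\label{eq:berg}
\mathsf M^n=\sum_{i=0}^{L-1}\binom ni\mathsf D^i\mathsf N^{n-i}+\sum_{l=0}^{n-L}\binom{l+L-1}{L-1}\mathsf D^L\mathsf N^l\mathsf M^{n-L-l}.
\end{equation}
The first two moments of $Y$ and $\bar G$ agree, so
\[
\mathsf D\varphi(y)=\int_0^1\frac{(1-\theta)^2}{2n^{3/2}}\,\E\Big\{\nabla^3\varphi\Big(y+\frac{\theta Y}{\sqrt n}\Big)[Y,Y,Y]-\nabla^3\varphi\Big(y+\frac{\theta\bar G}{\sqrt n}\Big)[\bar G,\bar G,\bar G]\Big\}\,d\theta .
\]
Apply this formula $i$ times, $1\le i\le L$, to $\varphi=\mathsf N^l\mathsf M^{n-i-l}h$ at $y=0$. The derivative $\nabla^{3i}\varphi$ is then evaluated at a random point $z$, and $|z|_\vee\le LR/\sqrt n$ w.o.p.

For such $z$, inequality \eqref{eq:deriv} applies with $s=\min(l/n,s_0)$. Indeed, after removing $\sqrt s\,\bar G$, the part in $\mH$ of the remaining sum is admissible of type (a). Its last coordinate together with $z$ forms $W'$, which is small enough by \eqref{eq:MZ} and \eqref{eq:eta}. The other values of $z$ contribute negligibly by \eqref{eq:crude}. With $b=n\lambda^2$ we obtain
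\begin{equation}\label{eq:Di}
|\mathsf D^i\mathsf N^l\mathsf M^{n-i-l}h(0)|\le\Lambda^{C_1i}\max(b,l)^{-3i/2},
\end{equation}
where $C_1$ does not depend on $\lambda\in[n^{-1/2},\delta/4]$.

Choose $\lambda$ so that $\sqrt b=2e^2\Lambda^{C_1}$. Since $\binom{l+L-1}{L-1}\le\{2\max(b,l)\}^L$, every term of the second sum in \eqref{eq:berg} contributes at most $e^{-2L}\le n^{-2}$. By \eqref{eq:Di}, the terms with $2\le i<L$ in the first sum contribute at most $\sum_{i\ge2}(\Lambda^C/\sqrt n)^i\le\Lambda^C/n$. For $i=1$ we use Taylor's formula with a fourth-order remainder, bounded in the same way. Altogether,
\[
\E h(\bar S)=\phi_0(1)+\frac{\phi_1(1)}{6\sqrt n}+O(\Lambda^C/n).
\]
Here $Y_\theta=(X,\theta\eta)$ and $\bar G_\theta=(G,\theta G^0)$ are independent, and
\[
\phi_0(\theta)=\E h(\bar G_\theta),\qquad\phi_1(\theta)=\E\nabla^3h\big(\sqrt{1-1/n}\,\bar G_\theta\big)[Y_\theta,Y_\theta,Y_\theta].
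\]

\medskip\noindent\textbf{Step 2: symmetry.}
We have $h(-x,y^0)=h(x,y^0)$, and $\bar G$ is symmetric. Hence $\phi_0$ is even and $\phi_1(0)=0$. Let $\mathbf e_0$ be the last coordinate vector and $v_\theta=\E[\eta Y_\theta]$. Gaussian integration by parts gives
\[
\frac d{d\theta}\E\varphi(\bar G_\theta)=\E\nabla^2\varphi(\bar G_\theta)[\mathbf e_0,v_\theta].
\]
For $|\theta|\le1$ we have $|v_\theta|_\vee\le C\varsigma$ and $|\partial_\theta v_\theta|_\vee\le C\varsigma^2$, and $Y_\theta$ satisfies \eqref{eq:eta}. So \eqref{eq:deriv} with $m\le5$ yields $|\phi_0''|\le\Lambda^C\varsigma^2$ and $|\phi_1'|\le\Lambda^C\varsigma$. It follows that $|\phi_0(1)-\E h(G)|\le\Lambda^C\varsigma^2$ and $|\phi_1(1)|\le\Lambda^C\varsigma$. Since $\varsigma/\sqrt n\le\eps_n$, the lemma is proved. \hfill$\Box$

\medskip\noindent\textbf{Proof of Proposition~\ref{prop:clt}.}
Fix $t$, take $\lambda$ from Lemma~\ref{lem:smooth}, and write $h_\tau=h_{\tau,\lambda}$ and $Q_\vee=\max_kQ_k$.

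\medskip\noindent\textbf{Step 1: one or two channels at the boundary.}
Let $\eps\ge\lambda$. The nonnegative function $h_{t+2\eps}-h_{t-2\eps}$ equals one where $|Q_\vee-t|\le\eps$. By Lemma~\ref{lem:ibp}, its expectation at $G$ is at most $\Lambda^C\eps$. Lemma~\ref{lem:smooth} then gives
\begin{equation}\label{eq:one}
\Pr\{|Q_\vee(\bar S)-t|\le\eps\}\le\Lambda^C(\eps+\eps_n).
\end{equation}
Now split the channels into two groups, form this difference for each group separately, and multiply the two. The product is a mixed second difference of four functions $h_\tau$. By Lemma~\ref{lem:ibp} with $m=2$, its expectation at $G$ is at most $\Lambda^C\eps^2$. A uniformly random split separates two given channels with probability $1/2$, so
\begin{equation}\label{eq:two}
\Pr\{Q_\vee(\bar S)\le t+\eps,\ \text{and }Q_k(\bar S)\ge t-\eps\text{ for at least two }k\}\le\Lambda^C(\eps^2+\eps_n).
\end{equation}

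\medskip\noindent\textbf{Step 2: a kernel that leaves low frequencies unchanged.}
Let $\hat\psi(\xi)=\E e^{\ii\xi\zeta}$. The variable $\zeta$ is centered, $|\zeta|\le1$ and $\E\zeta^2\le L^{-2}$. Hence $|\hat\psi(\xi)-1|\le1/2$ for complex $|\xi|\le4$. By Cauchy's estimate and Leibniz's rule, the $i$th derivative of $\chi/\hat\psi$ is bounded by $2(2L^2)^i$ for $0\le i\le L$.

Let $\nu$ be the real even function with Fourier transform $\chi/\hat\psi$. Then $|\nu(w)|\le2(2L^2/|w|)^i$ for the same $i$, and therefore
\[
\int\nu=1,\qquad\int|\nu|\le CL^2,\qquad\int_{|w|>L^3}|\nu|\le1/n .
\]
Define
\[
f(y)=\int h_{t+\lambda w}(y)\,\nu(w)\,dw,\qquad g(v)=\int\Psi(v/\lambda+w)\,\nu(w)\,dw .
\]
The function $g$ has bounded variation, and its limits at $-\infty$ and $\infty$ are $0$ and $1$. The Fourier transform of $g'$ is $\chi(\lambda\xi)$, so $|g'|\le1/\lambda\le\sqrt n$.

We shall prove that
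\begin{equation}\label{eq:goal}
|\Pr\{Q_\vee(\bar S)\le t\}-\E f(\bar S)|\le\Lambda^C\eps_n .
\end{equation}
This suffices. Indeed, $G$ satisfies \eqref{eq:mom}, so \eqref{eq:goal} also holds with $(G,0)$ in place of $\bar S$. And $|\E f(\bar S)-\E f(G)|\le\Lambda^C\eps_n$ by Lemma~\ref{lem:smooth}.

\medskip\noindent\textbf{Step 3: a single channel.}
Let $m=\lceil\Lambda^{C}\rceil$, with $C$ so large that $m\kappa^2\ge L^3n\lambda^2$ and that the fourth-moment condition used for \eqref{eq:smallball} holds with $m$ in place of $n$. Put
\[
U=n^{-1/2}\sum_{i\le2m}Y_i,\qquad\bar W=\bar S-U,\qquad B_k=2\langle\bar W^k,U^k\rangle+U^0,
\]
so that $Q_k(\bar S)=Q_k(\bar W)+B_k+|U^k|^2$.

The function $\varphi_k(\xi)=\E[e^{\ii\xi B_k}\mid\bar W]$ is the $2m$th power of a characteristic function. Its modulus is therefore obtained by replacing $U$ with $n^{-1/2}\sum_{i\le m}(Y_i-Y_{m+i})$. Taking the expectation over $\bar W$ first, we find
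\[
\E|\varphi_k(\xi)|\le\E\big|\E[e^{\ii\omega}\mid V]\big|^{n-2m},\qquad\omega=\frac{2\xi\sqrt m}{n}\langle X,V\rangle,\qquad V=\frac1{\sqrt m}\sum_{i\le m}\Pi_k(X_i-X_{m+i}),
\]
where $X$ is independent of $V$.

We have $|V|\le2R$ w.o.p. The proof of \eqref{eq:smallball}, with $A=\Sigma^{1/2}\Pi_k$ and $m$ in place of $n$, shows that $|\Sigma^{1/2}V|\ge\kappa$ w.o.p. For such $V$,
\[
\E[\omega^2\mid V]\ge4\xi^2m\kappa^2/n^2,\qquad\E[\omega^4\mid V]\le C(\xi^2mR^2/n^2)^2 .
\]
Hence \eqref{eq:cf} applies for $|\xi|\le\Xi:=c\kappa n/(R^2\sqrt m)$. It bounds $\E|\varphi_k(\xi)|$ by $\exp(-\xi^2m\kappa^2/n)$ plus a negligible term. By the choice of $m$, the variable
\[
\theta_k=\int_{1/\lambda\le|\xi|\le\Xi}|\varphi_k(\xi)|\,d\xi
\]
has negligible expectation.

We now use Esseen's inequality \citep[Chapter~V]{Petrov}. Let $F_1$ be a distribution function and $F_2$ a differentiable function of bounded variation with the same limits at $\pm\infty$, and let $\hat F_1,\hat F_2$ be their Fourier--Stieltjes transforms. Then
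\[
\sup|F_1-F_2|\le C\int_{-\Xi}^{\Xi}\frac{|\hat F_1(\xi)-\hat F_2(\xi)|}{|\xi|}\,d\xi+\frac{C\sup|F_2'|}{\Xi}.
\]
Take $F_1(v)=\Pr(B_k\le v\mid\bar W)$ and $F_2(v)=\E[g(v-B_k)\mid\bar W]$. Their transforms $\varphi_k(\xi)$ and $\varphi_k(\xi)\chi(\lambda\xi)$ agree for $|\xi|\le1/\lambda$. Thus $\sup|F_1-F_2|\le C\theta_k+\Lambda^C/\sqrt n$.

The remaining term $|U^k|^2$ is independent of $\bar W$, and it is at most $\Lambda^C/n$ both in mean and w.o.p. Since $g$ and $F_2$ are $\sqrt n$-Lipschitz and $F_1$ is monotone, the variable $D_k=\mathbf 1\{Q_k(\bar S)\le t\}-g(t-Q_k(\bar S))$ satisfies
\begin{equation}\label{eq:single}
|\E[D_k\mid\bar W]|\le C\theta_k+\Lambda^C/\sqrt n .
\end{equation}

\medskip\noindent\textbf{Step 4: combining the channels.}
Choose $\eps=\Lambda^C/\sqrt n\ge(L^3+1)\lambda$ so large that $\max_k|Q_k(\bar S)-Q_k(\bar W)|\le\eps$ w.o.p. Partition the sample space into the following events, all determined by $\bar W$:
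\begin{itemize}
\item $\mathcal E_0$, on which $|Q_\vee(\bar W)-t|>3\eps$;
\item $\mathcal E_k$ for $1\le k\le K$, on which $|Q_k(\bar W)-t|\le3\eps$ and $Q_{k'}(\bar W)<t-3\eps$ for all $k'\ne k$;
\item the remaining event $\mathcal E_*$.
\end{itemize}
Inequalities \eqref{eq:one} and \eqref{eq:two}, applied with $4\eps$, give
\[
\sum_{k\ge1}\Pr(\mathcal E_k)\le\Lambda^C/\sqrt n,\qquad\Pr(\mathcal E_*)\le\Lambda^C\eps_n .
\]

Let $D=\mathbf 1\{Q_\vee(\bar S)\le t\}-f(\bar S)$, so that $|D|\le CL^2$. If $|w|\le L^3$ and $|Q_k(\bar S)-t|\ge\eps$, the $k$th factor of $h_{t+\lambda w}(\bar S)$ equals $\mathbf 1\{Q_k(\bar S)\le t\}$. Consequently, w.o.p., $|D|\le1/n$ on $\mathcal E_0$ and $|D-D_k|\le1/n$ on $\mathcal E_k$. By \eqref{eq:single},
\[
|\E D|\le\frac Cn+CL^2\,\Pr(\mathcal E_*)+C\sum_{k}\E\theta_k+\frac{\Lambda^C}{\sqrt n}\sum_{k\ge1}\Pr(\mathcal E_k)\le\Lambda^C\eps_n .
\]
This is \eqref{eq:goal}, and the proof is complete. \hfill$\Box$

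\end{document}
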